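# A path criterion for multiple confounders under recategorization

Claude

*Autonomous unpublished manuscript*

**Summary.** Miettinen and Cook's criterion decides whether some pooling of the levels of one covariate can change a standardized risk. We obtain a criterion for any number of arbitrarily dependent covariates, together with the size of the change. The covariates have finitely many levels, all cell probabilities are positive, and strata are formed by splitting on one covariate at a time, as in a classification tree. Some such stratification changes the standardized risk if and only if a path joins exposure to disease in an undirected graph of observable conditional associations. Moreover, paths cannot cancel. The range of the standardized risks equals the sum over paths of the products of absolute associations, up to factors depending only on the number of covariates and a lower bound on the cell probabilities. A version of the lower bound, with probability-weighted associations, has a constant depending only on the number of covariates. For one nominal covariate we determine the range up to absolute constants. If each covariate must instead be categorized in the same way throughout the population, deciding whether a set of nominal covariates is uniformly irrelevant is coNP-complete. The criteria require neither ignorability, faithfulness nor a causal diagram.

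**Keywords:** Categorization; Collapsibility; Confounding; Graphical model; Standardization; Uniformly irrelevant factor

## 1. Introduction

Two ways of screening potential confounders are in common use. One asks whether adjustment changes the estimate. The other, due to Miettinen and Cook (1981), asks whether the covariate is associated both with exposure and with risk among the unexposed. Geng, Guo and Fung (2002) reconciled them for one covariate: the two associations are both present if and only if some categorization changes the standardized risk.

That theorem leaves two questions. First, it concerns exact independence. It does not say whether substantial associations force a substantial change. Second, it concerns one covariate. For several covariates, Fisher and Patil (1974) recommended examining each conditionally on the others, and Robins (1997) and Geng, Guo and Fung (2002) gave sufficient conditions for irrelevance. In the example of Section 3.1 two covariates pass all these checks, and yet dichotomizing them changes the estimate.

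Related work takes three main approaches. Geng *et al.* (2001) and Wang *et al.* (2009) studied conditions for non-confounding in pooled subpopulations. A second approach starts from a causal diagram or a sufficient covariate set (VanderWeele and Shpitser, 2013; Pearl and Paz, 2014; Guo *et al.*, 2022). An open path in a diagram implies dependence for almost every compatible distribution (Meek, 1995), but not for every one, and near cancellation can be common (Uhler *et al.*, 2013). A third approach bounds confounding from above (Cornfield *et al.*, 1959; Ding and VanderWeele, 2016), or determines the direction in which a coarsened covariate acts under monotonicity (Ogburn and VanderWeele, 2013; Zhang and Lee, 2024). None of these gives a lower bound on the change that holds for every distribution.

In this paper we answer both questions for strata formed by successive splits. Our main result, theorem 2, resembles Wright's (1921) rule of multiplying along paths and adding over paths. Here, however, there is no linear model and there are no signs. Every path gives a lower bound on what recategorization can do, whatever the other paths are. The reason is that association, which is not transitive in a fixed table (Birch, 1963), becomes quantitatively transitive when pooled subpopulations are considered.

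Section 2 treats one covariate. Section 3 gives the path criterion and its quantitative form. Section 4 shows that the narrower class of categorizations used by Geng, Guo and Fung for several covariates admits no polynomial time criterion unless P = NP. Section 5 contains remarks, and the longer proofs are in the appendices.

## 2. A single potential confounder

Let the exposure $E$ take the values $e$ and $\bar e$. Let $D_{\bar e}\in\{0,1\}$ be the response without exposure, which is observed when $E=\bar e$. Let $C$ be a covariate, or a vector of covariates, with a finite set $\Delta$ of values, called cells. We assume throughout that $P(E,C)>0$ for all values of $E$ and $C$. For $\omega\subseteq\Delta$ put

$$\mu(\omega)=P(C\in\omega\mid \bar e),\qquad \nu(\omega)=P(C\in\omega\mid e),\qquad d(\omega)=P(D_{\bar e}=1,\,C\in\omega\mid\bar e).$$

For a cell $x$, the ratio $f(x)=\nu(x)/\mu(x)$ is proportional to the odds of exposure, and $g(x)=d(x)/\mu(x)$ is the risk among the unexposed. Expectations $\mathbb E$ and covariances of functions on $\Delta$ are taken under $\mu$.

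### 2.1. Definitions

The standardized proportion for a partition $p$ of $\Delta$ is

$$P_p=\sum_{\omega\in p}\frac{\nu(\omega)\,d(\omega)}{\mu(\omega)}=\mathbb E(fg)-\sum_{\omega\in p}\mu(\omega)\operatorname{cov}(f,g\mid\omega). \tag{1}$$

It is used in place of the hypothetical proportion $P(D_{\bar e}=1\mid e)$. The trivial partition gives the crude proportion $P_0=d(\Delta)$.

**Definition 1.** The *range* of a single nominal covariate is $W=\max_pP_p-\min_pP_p$, where $p$ runs over all partitions of $\Delta$, including the trivial one.

Put $u=f-1$ and $v=g-P_0$. Let $u^*$ and $v^*$ be the non-increasing functions on $[0,1]$ that have the same distributions as $|u|$ and $|v|$.

**Definition 2.** The *joint strength* of $C$ is $H=\int_0^1u^*(t)\,v^*(t)\,dt$.

Thus $H$ depends on the two associations separately. It takes no account of which levels carry them, or of their signs.

### 2.2. Criterion

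**Theorem 1.** For a nominal covariate with any number of levels,

$$H/34\le W\le 2H.$$

*Proof.* See Appendix A.

We have $H=0$ exactly when $C\perp\!\!\!\perp E$ or $D_{\bar e}\perp\!\!\!\perp C\mid E=\bar e$. Theorem 1 of Geng, Guo and Fung (2002) is therefore the statement that $W$ and $H$ vanish together.

The upper bound is the classical rearrangement inequality, and the content lies in the lower bound. Adjustment for the original levels changes the estimate by $\mathbb E(uv)$, which may be zero through cancellation. Pooling nevertheless recovers a fixed fraction of the change that the two associations would produce if they were perfectly aligned. Maximizing a sum of the form (1) over randomized poolings is the disclosure problem of Rayo and Segal (2010), who described the structure of its solutions. Theorem 1 concerns the size of the range and uses no randomization.

## 3. Multiple potential confounders

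### 3.1. An example

Table 1 shows two covariates with three levels each. The odds of exposure depend only on $C_1$, and the risk depends only on $C_2$.

**Table 1.** Numbers of exposed and unexposed individuals, in that order

| | $C_2=1$ | $C_2=2$ | $C_2=3$ |
|---|---|---|---|
| $C_1=1$ | 5, 50 | 2, 20 | 5, 50 |
| $C_1=2$ | 20, 20 | 80, 80 | 20, 20 |
| $C_1=3$ | 95, 50 | 38, 20 | 95, 50 |
| Risk among the unexposed | 0.1 | 0.5 | 0.9 |

The covariate $C_2$ is independent of exposure, both marginally and given $C_1$. Among the unexposed, $C_1$ is independent of disease, both marginally and given $C_2$. Both conditions in theorem 2 of Geng, Guo and Fung (2002) hold. Adjusting for neither, either or both covariates gives 0.5.

Now pool levels 2 and 3 of each covariate. The standardized proportion becomes

$$\frac1{360}\left(5\times0.1+7\times\frac{55}{70}+115\times0.1+233\times\frac{113}{170}\right)=0.479.$$

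If we pool levels 1 and 2 of $C_2$ instead, it becomes 0.521. The checks miss the association between $C_1$ and $C_2$, which completes a path from exposure to disease.

### 3.2. Definitions

Let $R=\{C_1,\dots,C_m\}$, $C=(C_1,\dots,C_m)$ and $\Delta=\Delta_1\times\dots\times\Delta_m$. Each covariate is declared nominal or ordinal. For a nominal covariate, every non-empty set of levels is *admissible*, and a *dichotomy* is the indicator of any set of levels. For an ordinal covariate, the admissible sets are the non-empty sets of consecutive levels, and a dichotomy is an indicator $1(C_i\le t)$.

A *coarse subpopulation* is a product $\omega=\omega_1\times\dots\times\omega_m$ of admissible sets. A *split* divides it into two by a dichotomy of one covariate.

**Definition 3.** A partition of $\Delta$ is a *nested categorization* if it is obtained from $\{\Delta\}$ by successive splits of its classes. It is a *crossed categorization* if it is a product of partitions of $\Delta_1,\dots,\Delta_m$ into admissible sets. The *range* of $R$ is $W=\max_pP_p-\min_pP_p$ over nested categorizations.

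Every crossed categorization is nested. A nested one may, for example, use different age bands for men and women. Write $W(\omega)$ for the range computed with $\omega$ as the population.

We next measure direct associations. Let

$$s_{Ei}=\max|f(x)-f(x')|,\qquad s_{iD}=\max|g(x)-g(x')|,$$

where $x$ and $x'$ differ only in $C_i$. Let $s_{ij}$ be the largest absolute value of Yule's coefficient

$$\frac{\mu_{11}\mu_{22}-\mu_{12}\mu_{21}}{\mu_{11}\mu_{22}+\mu_{12}\mu_{21}}$$

over the $2\times2$ tables formed by two levels of $C_i$ and two levels of $C_j$, with all other covariates fixed. An empty maximum is zero.

**Definition 4.** The *association graph* has vertices $E,D,C_1,\dots,C_m$. It has the edge

- (a) $E-C_i$ unless $C_i\perp\!\!\!\perp E\mid R\setminus\{C_i\}$,
- (b) $C_i-D$ unless $C_i\perp\!\!\!\perp D_{\bar e}\mid(E=\bar e,\,R\setminus\{C_i\})$ and
- (c) $C_i-C_j$ unless $C_i\perp\!\!\!\perp C_j\mid(E=\bar e,\,R\setminus\{C_i,C_j\})$.

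Thus an edge is present exactly when the corresponding $s$ is positive, and there is no edge $E-D$. A *path* will mean a path $\pi=(E,C_{i_1},\dots,C_{i_r},D)$ with distinct vertices. Its strength, and the total strength of all paths, are

$$s(\pi)=s_{Ei_1}s_{i_1i_2}\cdots s_{i_{r-1}i_r}s_{i_rD},\qquad \Psi=\sum_\pi s(\pi).$$

We also need measures that account for the size of the subpopulation in which an association occurs.

**Definition 5.** The *weighted association* of two functions $u$ and $v$ on $\Delta$ is

$$N(u,v)=\max_\omega\ \mu(\omega)^2\,|\operatorname{cov}(u,v\mid\omega)|,$$

where $\omega$ runs over coarse subpopulations. When a covariate is written in place of a function, we also maximize over its dichotomies.

For example, if a dichotomy $z$ splits $\omega$ into $\omega'$ (where $z=1$) and $\omega''$, then

$$\mu(\omega)^2\operatorname{cov}(f,z\mid\omega)=\nu(\omega')\mu(\omega'')-\nu(\omega'')\mu(\omega').$$

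In the same way, each of $N(f,C_i)$, $N(C_i,C_j)$ and $N(C_i,g)$ is the largest absolute cross-product difference in a family of observable $2\times2$ tables.

### 3.3. Criterion

The key fact is that weighted association is transitive.

**Proposition 1.** For any functions $u$ and $v$ on $\Delta$ and any covariate $C_k$,

$$N(u,v)\ge2^{-9m}\,N(u,C_k)\,N(C_k,v).$$

The two associations on the right may involve different levels of $C_k$ and may occur in disjoint subpopulations. For binary variables, the qualitative counterpart is the known criterion for two variables to lie in different factors of a multilinear polynomial (Shpilka and Volkovich, 2010).

**Theorem 2.**

- (a) For any distinct covariates $C_{i_1},\dots,C_{i_r}$,
$$W\ge2^{-9mr}\,N(f,C_{i_1})\,N(C_{i_1},C_{i_2})\cdots N(C_{i_{r-1}},C_{i_r})\,N(C_{i_r},g).$$
- (b) $W\le\Psi$.

*Proof.* Proposition 1 and theorem 2 are proved in Appendix B.

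Part (b) is a covariance bound of a kind familiar for Gibbs measures (Föllmer, 1982). Part (a) is the main assertion. Its constant does not depend on the numbers of levels or on the cell probabilities, so it applies however finely the covariates are recorded. For ordinal covariates it uses only cut points. The two parts combine as follows.

**Corollary 1.**

- (a) If $\mu(x)\ge\delta$ for every cell, then $W\ge2^{-9mr}\delta^{3(r+1)}s(\pi)$ for every path $\pi$ through $r$ covariates. Hence $c\,\Psi\le W\le\Psi$, where $c>0$ depends only on $m$ and $\delta$.
- (b) Suppose that the covariates are nominal and that, in each exposure group, no cell is more than $\kappa$ times as probable as another. Then $c'\,\Psi\le\max_\omega W(\omega)\le\kappa^2\Psi$, where $c'>0$ depends only on $m$ and $\kappa$.

*Proof.* (a) Call two levels adjacent if they form an admissible set. For adjacent levels, each difference or Yule coefficient in the definition of $s$ is at most $\delta^{-2}$ times the corresponding $N$. A general difference of $f$ or $g$ is a sum of at most $|\Delta|\le1/\delta$ differences for adjacent levels. The same holds for a log-odds ratio $L$. The absolute value of Yule's coefficient is $\tanh(|L|/2)$, and $\tanh$ is subadditive on $[0,\infty)$. Hence $N\ge\delta^3s$ on every edge. Now apply theorem 2, noting that there are fewer than $3\,m!$ paths.

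(b) Restriction to $\omega$ leaves $g$ and the odds ratios unchanged. It multiplies $f$ by $\mu(\omega)/\nu(\omega)$, which lies in $[\kappa^{-2},\kappa^2]$. Theorem 2(b) therefore gives the upper bound.

For the lower bound take a strongest path. Each of its at most $m+1$ edges attains its strength on cells involving at most two levels of each covariate. Let $\omega_i$ consist of all the levels of $C_i$ so involved. Every cell of $\omega$ has conditional probability at least $\kappa^{-1}(2m+2)^{-m}$, and the path keeps at least a fraction $\kappa^{-2}$ of its strength in $\omega$. Apply part (a) within $\omega$. □

In particular, we obtain a necessary and sufficient criterion with no exceptional distributions.

**Corollary 2.** The following statements are equivalent.

- (a) $P_p=P_0$ for every nested categorization $p$.
- (b) In every coarse subpopulation, every crossed categorization leaves the standardized proportion equal to the crude proportion.
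- (c) The association graph has no path from $E$ to $D$.
- (d) $R$ is the disjoint union of sets $R_1$ and $R_2$, possibly empty, such that
$$R_1\perp\!\!\!\perp(R_2,E)\quad\text{and}\quad R_2\perp\!\!\!\perp(R_1,D_{\bar e})\mid E=\bar e.$$

*Proof.* Corollary 1(a) shows that (a) and (c) are equivalent. Restriction to a coarse subpopulation creates no edges, so (c) implies (b). A split of $\omega$ is a crossed categorization of $\omega$, and it changes $P_p$ by $\nu(\omega)$ times the change within $\omega$. Thus (b) implies (a).

Under (c), let $R_2$ consist of the covariates connected to $E$. Then $f$ depends only on $R_2$ and $g$ depends only on $R_1$. All mixed differences of $\log\mu$ between the two sets vanish, so $\mu$ is the product of its margins on $R_1$ and $R_2$. Since $\nu=f\mu$ and $d=g\mu$, statement (d) follows. Conversely, (d) excludes all edges between $R_2\cup\{E\}$ and $R_1\cup\{D\}$. □

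For $m=1$, the existence of a path is Miettinen and Cook's criterion. Statement (d) implies the condition of Robins (1997), and Table 1 shows that it is strictly stronger.

We finally relate the criterion to reduction of bias. Adapting the terminology of Geng, Guo and Fung (2002), say that $R$ *contains an occasional confounder in* $\omega$ if some crossed categorization of $\omega$ gives a standardized proportion strictly closer to $P(D_{\bar e}=1\mid e,\,C\in\omega)$ than the crude proportion in $\omega$.

**Corollary 3.** The observed distribution rules out occasional confounders in all coarse subpopulations if and only if the association graph has no path from $E$ to $D$.

*Proof.* If there is no path, apply corollary 2(b). If there is a path, then $W>0$, and equation (1) gives an $\omega$ with $\operatorname{cov}(f,g\mid\omega)\ne0$. The choice $P(D_{\bar e}=1\mid e,\,C=x)=g(x)$ is compatible with the observed distribution. Under it the bias in $\omega$ is $\mu(\omega)\operatorname{cov}(f,g\mid\omega)/\nu(\omega)\neq0$, and adjustment for the cells of $\omega$ removes this bias. □

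If a further set $S$ is always adjusted for, these results apply in each stratum $S=s$. When $R$ may be categorized separately in each stratum, the overall range is the average of the stratum ranges with weights $P(S=s\mid e)$.

## 4. Crossed categorizations

Geng, Guo and Fung (2002, definition 6) called a set of nominal covariates *uniformly irrelevant* if $P_p=P_0$ for every crossed categorization of the population. Corollary 2(b) requires this property to persist in subpopulations, which is a stronger demand.

For example, let $C_1$ and $C_2$ be independent and uniform on $\{-1,1\}$ among the unexposed, with $f=1+C_1/2$ and $g=1/2+C_1C_2/4$. All four crossed categorizations give $1/2$. Splitting on $C_2$, and then on $C_1$ only where $C_2=1$, gives $9/16$.

One might hope for a simple criterion for the weaker property too. The next result shows the obstacle.

**Theorem 3.** Let the covariates be nominal, let their number be part of the input and let the whole table $(\mu,\nu,d)$ be listed in rational numbers.

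- (a) Deciding whether $R$ is uniformly irrelevant is coNP-complete.
- (b) If $P(D_{\bar e}=1\mid e)$ is also given, deciding whether $R$ contains an occasional confounder in $\Delta$ is NP-complete.

Both statements hold even if all but two of the covariates are binary.

*Proof.* See Appendix C.

The difficulty is not caused by the number of cells, since the input lists them all. Unless P = NP, no condition that can be checked in time polynomial in the size of the table is necessary and sufficient for uniform irrelevance. The path criterion can be checked in polynomial time.

## 5. Concluding remarks

For nested categorizations, screening by change in the estimate and screening by association agree, provided that association is traced along paths. Under the conditions of theorem 1 and corollary 1 they also agree in order of magnitude.

The results concern population quantities and the size of a change. Whether a particular change reduces bias still depends on the unobserved hypothetical proportion.

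The constants in theorem 2(a) and corollary 1 are conservative and are not intended for numerical use. Some loss is unavoidable. Take $m\ge2$ covariates that are independent and uniform on $\{-1,1\}$ under $\mu$, so that $\delta=2^{-m}$, and put

$$f=1+\tfrac12C_1\,1(C_2=\dots=C_m=1),\qquad g=\tfrac12+\tfrac14C_1\,1(C_2=\dots=C_m=-1).$$

The path $(E,C_1,D)$ has strength $1/2$. However, $|\operatorname{cov}(f,g\mid\omega)|\le4^{1-m}/8$ for every coarse subpopulation, so $W\le\delta^2$. We do not know the best constants.

## Appendix A: Proof of theorem 1

For a non-empty $A\subseteq\Delta$ put

$$a(A)=\sum_{k\in A}\mu_ku_k,\qquad b(A)=\sum_{k\in A}\mu_kv_k,\qquad \Phi(A)=\frac{a(A)\,b(A)}{\mu(A)}.$$

Since $a(\Delta)=b(\Delta)=0$, we have $P_p-P_0=\sum_{A\in p}\Phi(A)$. Two lemmas are needed.

**Lemma 1.** For disjoint non-empty sets $A_j$, we have $\sum_j|\Phi(A_j)|\le2W$.

*Proof.* Write $W=W^++W^-$, where $W^+=\max P_p-P_0\ge0$ and $W^-=P_0-\min P_p\ge0$. Suppose that some $\Phi(A_j)$ are positive. Let $t$ be their sum and let $A$ be the complement of the union of the corresponding sets. If $A$ is empty, then $t\le W^+$. Otherwise $t+\Phi(A)\le W^+$. The partition $\{A,\Delta\setminus A\}$ has $P_p-P_0=\Phi(A)/\{1-\mu(A)\}$, so $\Phi(A)\ge-W^-$. Thus $t\le W$. The negative terms are treated in the same way. □

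**Lemma 2.** If $A_1,B_1,A_2,B_2,\dots$ are disjoint non-empty sets, then

$$\sum_j\frac{|a(A_j)\,b(B_j)|}{\max\{\mu(A_j),\mu(B_j)\}}\le8W.$$

*Proof.* For one pair $A,B$ put $x=a(A)b(B)$ and $y=a(B)b(A)$. Then

$$x+y=\mu(A\cup B)\Phi(A\cup B)-\mu(A)\Phi(A)-\mu(B)\Phi(B),$$

$$|xy|^{1/2}=|\mu(A)\mu(B)\Phi(A)\Phi(B)|^{1/2}\le\mu(B)|\Phi(A)|+\mu(A)|\Phi(B)|.$$

Considering the cases $|y|\ge|x|$ and $|y|<|x|$ shows that $|x|\le|x+y|+|xy|^{1/2}$. Therefore

$$\frac{|x|}{\mu(A\cup B)}\le|\Phi(A\cup B)|+|\Phi(A)|+|\Phi(B)|.$$

By lemma 1, applied once to the unions and once to the individual sets, the right-hand sides sum to at most $4W$. Finally, $\mu(A\cup B)\le2\max\{\mu(A),\mu(B)\}$. □

### A.1. Proof of theorem 1

Draw a class of $p$ according to $\mu$, and then draw $X$ and $X'$ independently from $\mu$ within that class. Both have distribution $\mu$, and $P_p-P_0=\mathbb E\{u(X)v(X')\}$. The rearrangement inequality $\mathbb E|u(X)v(X')|\le\int u^*v^*$ (Hardy *et al.*, 1952) gives $W\le2H$.

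For the lower bound, divide $[0,1]$ into intervals $I_k$ of lengths $\mu_k$, in non-increasing order of $|u_k|$. Divide it also into intervals $J_k$ of lengths $\mu_k$, in non-increasing order of $|v_k|$. Then

$$H=\sum_{k,l}|I_k\cap J_l|\,|u_k|\,|v_l|,$$

where only overlaps of positive length matter. Let $L$ be the set of levels $k$ for which $I_k$ starts strictly before $J_k$.

If $k\notin L$ and $J_l$ overlaps $I_k$, then $J_l$ does not precede $J_k$, so $|v_l|\le|v_k|$. These terms contribute at most $\sum_{k\notin L}|\Phi(\{k\})|$. Likewise, if $l\in L$ and $I_k$ overlaps $J_l$, then $|u_k|\le|u_l|$. These terms contribute at most $\sum_{l\in L}|\Phi(\{l\})|$. By lemma 1 the two groups together contribute at most $2W$.

The remaining pairs have $k\in L$ and $l\notin L$. They are the edges of a bipartite graph on the levels, and they are of three types.

- (i) One of $I_k$ and $J_l$ contains the other. The contained interval takes part in no other overlap, so these edges form vertex-disjoint stars. Consider a star with centre $k\in L$ whose leaf intervals lie in $I_k$. Among its leaves, choose the set $B$ with $v_l\ge0$ or the set with $v_l<0$, whichever has the larger $|b(B)|$. Then $\mu(B)\le\mu_k$, and the star contributes at most $2|a(\{k\})b(B)|/\mu_k$. The other stars are symmetric. By lemma 2 the total is at most $16W$.
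- (ii) Neither interval contains the other, and $I_k$ starts first. The overlap includes the right end of $I_k$ and the left end of $J_l$, so these edges form a matching. Each contributes at most
$$\min(\mu_k,\mu_l)\,|u_kv_l|=\frac{|a(\{k\})\,b(\{l\})|}{\max(\mu_k,\mu_l)}.$$
By lemma 2 the total is at most $8W$.
- (iii) Neither interval contains the other, and $J_l$ starts first. The total is again at most $8W$.

Hence $H\le(2+16+8+8)W=34W$. □

## Appendix B: Proofs of proposition 1 and theorem 2

The idea is to interpolate between the subpopulations in which two associations occur, and then to return from the interpolated weights to genuine subpopulations. Let $\mathcal K_i$ be the convex hull of 0 and the indicators of the admissible subsets of $\Delta_i$.

**Lemma 3.** Let $q$ be a quadratic form on $\mathbb R^{\Delta_i}$, with symmetric bilinear form $q(\cdot,\cdot)$. If $|q(1_A)|\le M$ for every admissible $A$, then $|q(\varphi,\varphi')|\le2M$ for all $\varphi,\varphi'\in\mathcal K_i$.

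*Proof.* By bilinearity it suffices to consider indicators. For a nominal covariate,

$$2q(1_A,1_B)=q(1_{A\cup B})+q(1_{A\cap B})-q(1_{A\setminus B})-q(1_{B\setminus A}).$$

For an ordinal covariate, write $1_A=y-y'$ and $1_B=z-z'$, where $y,y',z,z'$ are indicators of initial segments. Then

$$2q(1_A,1_B)=q(y-z')+q(y'-z)-q(y-z)-q(y'-z').$$

In both cases, each argument on the right is zero or, up to sign, an admissible indicator. □

The next lemma is a weak form of Kneser's (1934) inequality; see Borwein and Erdélyi (1995), section 5.3.

**Lemma 4.** If $p_1$ and $p_2$ are polynomials whose degrees sum to at most $n$, then $\|p_1\|\,\|p_2\|\le4^n\|p_1p_2\|$, where $\|\cdot\|$ is the maximum absolute value on $[0,1]$.

### B.1. Proof of proposition 1

For real functions $\varphi_i$ on $\Delta_i$, put

$$\langle w\rangle=\sum_{x\in\Delta}\mu(x)\,w(x)\prod_{i=1}^m\varphi_i(x_i),\qquad \Gamma=\langle uv\rangle\langle1\rangle-\langle u\rangle\langle v\rangle.$$

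Then $\Gamma$ is a quadratic form in each $\varphi_i$ separately. When $\varphi_i=1_{\omega_i}$ for all $i$, it equals $\mu(\omega)^2\operatorname{cov}(u,v\mid\omega)$.

Fix $\varphi_i\in\mathcal K_i$ for all $i\ne k$, and denote this collection by $\psi$. Write $\langle w\rangle_\varphi$ and $\Gamma(\varphi)$ for the values at $\varphi_k=\varphi$. Applying lemma 3 in each co-ordinate other than $k$ gives $|\Gamma(1_A)|\le2^{m-1}N(u,v)$ for admissible $A\subseteq\Delta_k$. One more application bounds the associated bilinear form:

$$|\Gamma(\varphi,\varphi')|\le2^mN(u,v)\qquad(\varphi,\varphi'\in\mathcal K_k). \tag{2}$$

Let $\Theta$ be the convex set of triples $\theta=(\varphi,\varphi',\psi)$ with $\varphi,\varphi'\in\mathcal K_k$, $\varphi+\varphi'\le1$ and $\psi$ as above. Put $Z=\langle1\rangle_\varphi$ and $Z'=\langle1\rangle_{\varphi'}$. These are non-negative and $Z+Z'\le1$. Define

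$$T_w(\theta)=Z'\langle w\rangle_\varphi-Z\langle w\rangle_{\varphi'}.$$

The signed function $\chi=Z'\varphi-Z\varphi'$ satisfies $\langle1\rangle_\chi=0$ and $\langle w\rangle_\chi=T_w(\theta)$. Hence $\Gamma(\chi)=-T_u(\theta)T_v(\theta)$. Expanding $\Gamma(\chi)$ and using inequality (2), we obtain

$$|T_u(\theta)\,T_v(\theta)|\le(Z+Z')^2\,2^mN(u,v)\le2^mN(u,v)\qquad(\theta\in\Theta). \tag{3}$$

Suppose that a dichotomy $z$ of $C_k$ divides $\omega_k$ into $\omega_k'$ (where $z=1$) and $\omega_k''$. Take $\varphi=1_{\omega_k'}$, $\varphi'=1_{\omega_k''}$ and $\varphi_i=1_{\omega_i}$ for $i\ne k$. This is a point of $\Theta$ at which $T_w=\mu(\omega)^2\operatorname{cov}(w,z\mid\omega)$. There are therefore points $\theta_0,\theta_1\in\Theta$ with

$$|T_u(\theta_0)|=N(u,C_k),\qquad |T_v(\theta_1)|=N(C_k,v).$$

Along the segment $(1-t)\theta_0+t\theta_1$, both $T_u$ and $T_v$ are polynomials in $t$ of degree at most $2m$. Lemma 4 and inequality (3) give

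$$N(u,C_k)\,N(C_k,v)\le4^{4m}\,2^mN(u,v)=2^{9m}N(u,v).\qquad\square$$

### B.2. Proof of theorem 2(a)

Any coarse subpopulation $\omega$ is a class of some nested categorization, obtained by cutting down to $\omega_1$, then to $\omega_2$, and so on. Further splits divide $\omega$ into its cells and leave the other classes unchanged. By equation (1), these two categorizations give standardized proportions that differ by $\mu(\omega)\operatorname{cov}(f,g\mid\omega)$. Thus $W\ge N(f,g)$.

Apply proposition 1 with $u=f$, $k=i_t$ and $v$ a dichotomy of $C_{i_{t+1}}$. Maximizing over that dichotomy gives

$$N(f,C_{i_{t+1}})\ge2^{-9m}N(f,C_{i_t})\,N(C_{i_t},C_{i_{t+1}})\qquad(t=1,\dots,r-1).$$

A final application gives $N(f,g)\ge2^{-9m}N(f,C_{i_r})\,N(C_{i_r},g)$. Combining these $r$ inequalities proves the result. □

### B.3. Proof of theorem 2(b)

By equation (1), it suffices to show that $|\operatorname{cov}(f,g\mid\omega)|\le\Psi/2$ for every coarse subpopulation. We use duplicate variables in the manner of Ginibre (1970), and the following inequality of Fortuin *et al.* (1971). If the logarithm of a positive probability function on $\{-1,1\}^m$ has non-negative mixed second differences, then any two increasing functions have non-negative covariance.

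Let $X$ and $X'$ be independent with distribution $\mu(\cdot\mid\omega)$. Then

$$2\operatorname{cov}(f,g\mid\omega)=\mathbb E\big[\{f(X)-f(X')\}\{g(X)-g(X')\}\big].$$

Condition on the unordered pairs $\{X_i,X_i'\}$, and label the members of each pair, which may coincide, by $1$ and $-1$. For $\rho\in\{-1,1\}^m$, let $x^\rho$ be the cell selected by the labels $\rho_i$. Conditionally, $(X,X')$ is distributed as $(x^\rho,x^{-\rho})$, where $\rho$ has probability proportional to $\exp h(\rho)$ and

$$h(\rho)=\log\mu(x^\rho)+\log\mu(x^{-\rho}).$$

Put $F(\rho)=f(x^\rho)-f(x^{-\rho})$ and $G(\rho)=g(x^\rho)-g(x^{-\rho})$. It is enough to prove that $|\mathbb E\{F(\rho)G(\rho)\}|\le\Psi$.

The function $h$ is even, and $F$ and $G$ are odd. Let $\partial_i$ denote the difference between the values at $\rho_i=1$ and $\rho_i=-1$, and put $J_{ij}=\tanh^{-1}s_{ij}$. Conditional log-odds ratios between $C_i$ and $C_j$ are at most $2J_{ij}$ in absolute value, so

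$$|\partial_i\partial_jh|\le4J_{ij},\qquad|\partial_iF|\le2s_{Ei},\qquad|\partial_iG|\le2s_{iD}. \tag{4}$$

Let $\sigma\in\{-1,1\}^m$ be independent of $\rho$, with probability proportional to $\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j)$. Put

$$\hat F=\sum_is_{Ei}\sigma_i,\qquad \hat G=\sum_is_{iD}\sigma_i,\qquad \tau_i=\sigma_i\rho_i.$$

Given $\tau$, the log-probability of $\sigma$ is $\sum_{i<j}J_{ij}\sigma_i\sigma_j+h(\sigma\tau)$ plus a constant, where $\sigma\tau$ is the co-ordinatewise product. This function is even, and by inequalities (4) its mixed second differences are non-negative. The functions $\hat F\pm F(\sigma\tau)$ and $\hat G\pm G(\sigma\tau)$ are increasing in $\sigma$. They are also odd, so their conditional means are zero. Hence, for $\epsilon=\pm1$,

$$\mathbb E\{(\hat F+F)(\hat G-\epsilon G)\mid\tau\}\ge0,\qquad\mathbb E\{(\hat F-F)(\hat G+\epsilon G)\mid\tau\}\ge0.$$

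Adding these and averaging over $\tau$ gives

$$|\mathbb E(FG)|\le\mathbb E(\hat F\hat G)=\sum_{i,j}s_{Ei}\,s_{jD}\,\mathbb E(\sigma_i\sigma_j). \tag{5}$$

We finish with the argument of Fisher (1967). The probability of $\sigma$ is proportional to $\prod_{k<l}(1+s_{kl}\sigma_k\sigma_l)$. Give a set of edges between covariates the weight $\prod s_{kl}$, and call it even if all its degrees are even. For $i\ne j$, expanding the product shows that $\mathbb E(\sigma_i\sigma_j)$ is the total weight of the edge sets with odd degree exactly at $i$ and $j$, divided by the total weight of the even sets.

Every set of the first kind is the disjoint union of a self-avoiding path from $i$ to $j$ and an even set. Thus $\mathbb E(\sigma_i\sigma_j)$ is at most the total weight of these paths. The terms with $i=j$ in inequality (5) correspond to the paths $(E,C_i,D)$. Its right-hand side is therefore at most $\Psi$. □

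## Appendix C: Proof of theorem 3

A crossed categorization can be specified and evaluated in polynomial time. This proves membership of coNP in part (a) and of NP in part (b).

For hardness we use the balanced complete bipartite subgraph problem, which is NP-complete (Garey and Johnson, 1979, problem GT24). Its input is a bipartite graph with both sides labelled $1,\dots,n$, and a positive integer $k\le n$. It asks whether there are sets $I$ and $J$ of size $k$ such that every pair in $I\times J$ is an edge.

Give $C_1$ and $C_2$ the levels $0,1,\dots,n,*$, and put $L=2n^2+1$. Define a positive integer matrix $M$ on pairs of levels as follows. For $1\le x,y\le n$, let $M_{xy}$ be 1 for an edge and 2 for a non-edge, and let $M_{x0}=L$ and $M_{0y}=L^2$. All other entries are 1. For $I,J\subseteq\{1,\dots,n\}$, the sum of $M$ over $(\{0\}\cup I)\times(\{0\}\cup J)$ is

$$w(I,J)=1+\sum_{x\in I,\,y\in J}M_{xy}+L|I|+L^2|J|.$$

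Put $w_0=1+k^2+Lk+L^2k$. By uniqueness of expansions in base $L$, we have $w(I,J)=w_0$ if and only if $(I,J)$ solves the graph problem.

Let $T=O(n^5)$ be the sum of all entries of $M$, and let $\ell$ be the least integer with $2^\ell>T$. Introduce $\ell$ binary covariates. Identify their joint values with the integers $t=0,\dots,2^\ell-1$, and let $\eta_t$ be 1 or $-1$ according as the binary expansion of $t$ has an even or odd number of 1s. Define rational numbers $c_t$ by the partial fraction expansion

$$h(w)=\frac{\prod_{1\le j\le T,\ j\ne w_0}(w-j)}{\prod_{t=0}^{2^\ell-1}(w+t)}=\sum_t\frac{c_t}{w+t}.$$

Each $c_t$ has $O(T\log T)$ binary digits and can be computed in polynomial time. On $\{1,\dots,T\}$, the function $h$ is non-zero exactly at $w_0$.

Let $\zeta(0)=1$, $\zeta(*)=-1$ and $\zeta(x)=0$ otherwise. With $Z$ the normalizing constant, define

$$\mu(x,y,t)=\{M_{xy}+t\,1(x=y=0)\}/Z,$$

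$$a(x,y,t)=\varepsilon\,\zeta(x)\,\zeta(y)\,\eta_t,\qquad b(x,y,t)=\varepsilon\,\eta_t\,c_t\,1(x=y=0).$$

Put $\nu=\mu+a$ and $d=\mu/2+b$. Choose a rational $\varepsilon>0$, with polynomially many digits, such that $|a|<\mu$ and $|b|<\mu/2$ in every cell. Since $a$ sums to zero, this is a valid positive table of polynomial size, and

$$P_p-P_0=\sum_{\omega\in p}\frac{a(\omega)\,b(\omega)}{\mu(\omega)}.$$

Let $p$ be crossed. If some binary covariate is pooled, then $a(\omega)=0$ for every class. Otherwise, $b(\omega)$ can be non-zero only if $0\in\omega_1$ and $0\in\omega_2$, and then $a(\omega)=0$ if either set also contains $*$. In the remaining case the classes containing 0 are $\{0\}\cup I$ and $\{0\}\cup J$, and

$$P_p-P_0=\varepsilon^2Z\sum_t\frac{c_t}{w(I,J)+t}=\varepsilon^2Z\,h\{w(I,J)\}.$$

Every pair $(I,J)$ arises in this way. Hence some crossed categorization changes the standardized proportion if and only if the graph problem has a solution. This proves part (a).

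For part (b), set $P(D_{\bar e}=1\mid e)$ equal to 1 if $h(w_0)>0$, and to 0 otherwise. All standardized proportions lie in $(0,1)$, and every non-zero change has the sign of $h(w_0)$. A crossed categorization therefore reduces the bias exactly when it changes the standardized proportion. □
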